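\documentclass[a4paper,10pt,twocolumn,journal,final]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{define}{Definition}
\newtheorem{prop}[define]{Proposition}
\newtheorem{theo}[define]{Theorem}
\newtheorem{lem}[define]{Lemma}

\newcommand{\w}{\omega}
\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf A short proof of topological identification\\ in tree networks of dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper concerns a theorem of Materassi and Innocenti, according to which a tree network of noisy linear systems is the unique minimum spanning tree of the coherence distance among its outputs.
A proof is given which uses the equation of a single node and the exchange of a single arc.
No signal is expanded along a path, and the order and causality of the transfer functions are unrestricted.
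The proof needs only that no link has a null transfer function, and this condition is shown to be necessary.
\end{abstract}

\section{Introduction}
In many applications the components of a large system can be observed, while the connections among them cannot.
A common remedy is to measure how dissimilar any two signals are and to retain the Minimum Spanning Tree (MST) of the resulting weighted graph.
This idea is well established in statistics \cite{cl68} and in the study of financial markets \cite{mant99}.
Materassi and Innocenti \cite{mi08} brought it to networks of dynamical systems, by means of a distance based on the coherence function.
Their main result \cite[Theorem~11]{mi08} states that the procedure is asymptotically exact for a tree of linear systems driven by uncorrelated noises.
An extension to polytrees is reported in \cite{inn11}.

The original proof expands the signals along the paths of the tree.
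It derives two coherence inequalities by distinguishing the relative positions of three nodes, deduces a nearest neighbor property, and ends with an induction on the number of nodes.
For static links, Landolfi and Lall \cite{ll22} compute the covariances by inverting the network equations, separately for nodes which are or are not ancestors of one another, and then analyze Kruskal's algorithm.
The shortest earlier route known to us also comes from the static theory.
One first establishes Wright's rule \cite{wri34}, by which the correlation of two nodes is the product of the correlations along the path joining them, and then applies an optimality criterion for spanning trees (see e.g. \cite{taw10,lhl21,tmd22}).
This argument can be repeated at each frequency, but it still requires a formula for paths of arbitrary length.

In this manuscript we show that no such formula is needed.
Given two nodes, we use only the equation of the one which comes later in a parents-first numbering.
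If the two nodes are not linked, that equation provides a third node which excludes the pair from every MST.

The ingredients are classical.
The identity of Lemma~\ref{lem:step} is, in the frequency domain, the elementary step from which Wright's rule follows by iteration.
Discarding the longest side of a triangle is the argument which places the MST inside Toussaint's relative neighbourhood graph \cite{tou80}.
It also underlies \cite[Theorem~2]{aracne} and, closest to our setting, \cite[Lemma~5]{ll22}, while an exchange of arcs at the parent of a leaf appears in \cite{mi08}.
Our contribution is the way these ingredients are combined: the numbering makes one step sufficient, and the minimality of the spanning tree supplies the strict inequalities.

Section~\ref{sec:setup} recalls the model and the distance.
Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:examples} illustrates the hypotheses with two examples, and Section~\ref{sec:conclusions} concludes the paper.

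\medskip
\noindent{\bf Notation:}\\
$E[\cdot]$: expectation;\\
$\Phi_{XY}(\w)$: cross-spectral density associated with the covariance $E[X(k)Y(k+\tau)]$, and $\Phi_X\doteq\Phi_{XX}$;\\
$\Phi_{ij}\doteq\Phi_{X_iX_j}$ and $\Phi_i\doteq\Phi_{X_i}$;\\
$H(\w)$: frequency response of the filter $H(z)$.\\
Relations among functions of $\w$ hold almost everywhere in $[-\pi,\pi]$.

\section{Problem set up}\label{sec:setup}
In this section we state the model of \cite{mi08} and the quantities used to identify it.

Let $T$ be a rooted tree with $n$ nodes.
Number the nodes $1,\ldots,n$ in order of nondecreasing depth.
Thus $1$ is the root, and every other node $j$ has a parent $\pi_j<j$.
The numbering serves only in the proof and is unknown to the identification procedure.

\begin{define}\label{def:lcmt}
A \emph{Linear Cascade Model Tree} (LCMT) with topology $T$ is a network
\begin{align}\label{eq:model}
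	X_1=\varrho_1, \qquad X_j=H_j(z)X_{\pi_j}+\varrho_j \quad (j=2,\ldots,n),
\end{align}
where the $\varrho_j$ are zero-mean wide-sense stationary noises which have spectral densities and are mutually uncorrelated:
\begin{align}\label{eq:uncorr}
	E[\varrho_i(k)\varrho_j(h)]=0 \qquad \forall\, i\neq j,\ \forall\, k,h\in\Z.
\end{align}
\end{define}

The $H_j$ are arbitrary linear time-invariant filters whose outputs are defined in mean square.
They need not be causal or rational.

\begin{define}
An LCMT is \emph{well-posed} if $\Phi_{\varrho_j}>0$ for every $j$.
The arc $\{\pi_j,j\}$ is \emph{active} if $H_j(\w)\neq0$ on a set of positive measure.
\end{define}

That the arcs are active is left implicit in \cite{mi08}.
Proposition~\ref{pr:necessary} shows that the theorem cannot hold otherwise.

\begin{define}
The \emph{coherence} and the \emph{coherence distance} of two nodes are
\begin{align}\label{eq:distance}
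	C_{ij}\doteq\frac{|\Phi_{ij}|^2}{\Phi_i\Phi_j}, \quad
	d_{ij}\doteq\left[\frac{1}{2\pi}\int_{-\pi}^{\pi}(1-C_{ij})\,d\w\right]^{1/2}.
\end{align}
An \emph{MST} is a spanning tree of the complete graph on $\{1,\ldots,n\}$ which minimizes the sum of the lengths $d_{ij}$ of its arcs.
\end{define}

The only facts we take from the literature are the elementary rules
\begin{align*}
	\Phi_{X,HY}=H\Phi_{XY},\quad \Phi_{HY}=|H|^2\Phi_Y,\quad |\Phi_{XY}|^2\leq\Phi_X\Phi_Y
\end{align*}
for jointly stationary processes (see e.g. \cite{bd91}).
In particular, $C_{ij}=C_{ji}\in[0,1]$, $C_{ii}=1$ and $d_{ij}\leq1$.

\section{Main result}\label{sec:main}
All the information we need about the dynamics is contained in one lemma.

\begin{lem}\label{lem:step}
In a well-posed LCMT, let $i<j$ and $p=\pi_j$. Then
\begin{align}\label{eq:step}
	C_{ij}=C_{ip}\,C_{pj} \qquad\text{and}\qquad C_{ij}<1 .
\end{align}
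Moreover, $d_{pj}<1$ if and only if the arc $\{p,j\}$ is active.
\end{lem}
\begin{IEEEproof}
The first $j-1$ equations in \eqref{eq:model} generate $X_1,\ldots,X_{j-1}$ from $\varrho_1,\ldots,\varrho_{j-1}$.
Hence $\varrho_j$ is uncorrelated with $X_i$ and $X_p$, and the $j$-th equation gives
\begin{align*}
	\Phi_{ij}=H_j\Phi_{ip}, \qquad \Phi_j=|H_j|^2\Phi_p+\Phi_{\varrho_j}.
\end{align*}
Thus all the spectra $\Phi_j$ are positive, as is $\Phi_1=\Phi_{\varrho_1}$, and
\begin{align*}
	C_{ij}=C_{ip}\,g_j, \qquad\text{where } g_j\doteq\frac{|H_j|^2\Phi_p}{\Phi_j}<1 .
\end{align*}
The case $i=p$ shows that $g_j=C_{pj}$, and \eqref{eq:step} follows.
The last claim holds because $g_j>0$ exactly where $H_j\neq0$.
\end{IEEEproof}

When the outputs are observed over a finite horizon $t$, the distances are replaced by estimates $\hat d_{ij}(t)$.
As in \cite{mi08}, we assume that the estimated spectra and cross-spectra converge to the true ones as $t\to\infty$.
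The convergence may be almost sure or in probability, at almost every frequency.
The estimated coherences, kept within $[0,1]$, then converge as well.
By bounded convergence and Fubini's theorem,
\begin{align}\label{eq:consistent}
	\hat d_{ij}(t)\to d_{ij} \qquad \forall\, i\neq j
\end{align}
in the same sense.
No other property of the estimates is used.

We can now prove the theorem of Materassi and Innocenti.

\begin{theo}\label{th:main}
The topology $T$ of a well-posed LCMT with active arcs is the unique MST of the coherence distance.
If \eqref{eq:consistent} holds almost surely, then almost surely $T$ is also the unique MST of $\hat d(t)$ for all sufficiently large $t$.
If \eqref{eq:consistent} holds in probability, then $T$ is the unique MST of $\hat d(t)$ with probability tending to one.
\end{theo}
\begin{IEEEproof}
Let $M$ be an MST and let $\{i,j\}$, $i<j$, be one of its arcs.
Deleting this arc splits $M$ into two parts.
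By minimality, no pair of nodes joining the two parts is shorter than $\{i,j\}$.
Some arc of $T$ joins them, so $d_{ij}<1$ by Lemma~\ref{lem:step}.
In other words, $C_{ij}>0$ on a set of positive measure.

Let $p=\pi_j$ and suppose that $p\neq i$.
By Lemma~\ref{lem:step}, $C_{ij}=C_{ip}C_{pj}$ and both factors are smaller than $1$.
Each factor is therefore at least $C_{ij}$, and strictly larger wherever $C_{ij}>0$.
Integrating, we obtain
\begin{align*}
	d_{ip}<d_{ij} \qquad\text{and}\qquad d_{pj}<d_{ij}.
\end{align*}
But whichever part contains $p$, one of the pairs $\{i,p\}$ and $\{p,j\}$ joins the two parts, a contradiction.
Hence $i=\pi_j$.
So every arc of $M$ belongs to $T$, and $M=T$ because both have $n-1$ arcs.

We have shown that $T$ is strictly lighter than each of the other spanning trees.
These finitely many strict inequalities persist when all the distances are perturbed by less than some fixed $\delta>0$.
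The claims about $\hat d(t)$ now follow from \eqref{eq:consistent}.
\end{IEEEproof}

It remains to verify that nothing has been lost by requiring active arcs.
For $n\leq2$ there is only one spanning tree, and the requirement can be dropped.
In every other case it is necessary.

\begin{prop}\label{pr:necessary}
If a well-posed LCMT with $n\geq3$ nodes has an arc which is not active, then $T$ is not its unique MST.
\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem:step} that arc has length $1$, the largest possible value.
Since $n\geq3$, some other pair joins the two parts left by its deletion.
Exchanging the two gives a different spanning tree which is no heavier than $T$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
In this section two small chains are used to clarify the scope of Theorem~\ref{th:main}.

The first example concerns filters which vanish on whole bands.
Consider a well-posed chain $1\to2\to3\to4$, where $H_2$, $H_3$ and $H_4$ are nonzero only on three pairwise disjoint bands.
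Lemma~\ref{lem:step} gives $C_{13}=C_{24}=C_{14}=0$, so that
\begin{align*}
	d_{13}=d_{24}=d_{14}=1 .
\end{align*}
The pair $\{1,4\}$ is not the strictly longest side of any triangle, and the strict criterion of \cite[Lemma~5]{ll22} does not apply.
Theorem~\ref{th:main} still identifies the chain.
Indeed, its proof compares only those pairs which occur in an MST, and these have length smaller than $1$.

The second example concerns condition \eqref{eq:uncorr}.
In \cite{mi08} it is written without time arguments, and it is used there to cancel cross-spectra, that is, at all lags.
Uncorrelatedness at lag zero would not suffice.
Let $v$ and $w$ be uncorrelated white noises with unit variance, and take the chain $1\to2\to3$ with $H_2=H_3=1/2$ and
\begin{align*}
	\varrho_1(k)=w(k),\quad \varrho_2(k)=v(k),\quad \varrho_3(k)=w(k-1).
\end{align*}
Then $X_2=\frac12 w+v$ and $X_3=(\frac14+z^{-1})w+\frac12 v$.
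It follows that $C_{12}=1/5$, whereas $C_{13}\geq9/13$ at every frequency.
Replacing $\{1,2\}$ with $\{1,3\}$ thus produces a spanning tree lighter than the true one.

\section{Conclusions}\label{sec:conclusions}
This work has given a short and self-contained proof that the coherence distance identifies a tree network of linear dynamical systems.
Once parents are numbered before their children, the equation of one node factors its coherence with every earlier node, and one exchange shows that each arc of an MST joins a node to its parent.
The result holds for filters of any order, causal or not, and for $n\geq3$ its only requirement on the transfer functions is also necessary.

\end{document}
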